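\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{Inexact Preconditioners and Their Worst-case Iteration Counts\\
for Edge Element Maxwell Systems\\ and General Symmetric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a preconditioner has to be applied. Each inner solve may commit an arbitrary error of relative size $\eps$ in the energy norm, while the outer iteration runs in exact arithmetic and may keep all its vectors.
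We first consider the edge element saddle-point system for the time-harmonic Maxwell equations in a three-dimensional polyhedral cavity $\Omega$, with the block diagonal preconditioner whose parameter $\eta>k^2$ is a fixed multiple of $k^2$. We show that the fully orthogonalized flexible CG method reaches a residual exponentially small in $k^3$ within $(1+\delta)|\Omega|k^2\sqrt\eta/(4\pi)$ steps, under an inner tolerance that depends only on $\delta$ and $\eta/k^2$. This holds for a set of wave numbers $k$ of density one and all sufficiently fine meshes. For every such cavity and every $\eps>0$, no Krylov-type method can guarantee this accuracy with a leading constant below $1/(4\pi)$.
We then consider symmetric systems for which only a union of intervals $\Sigma$ containing the preconditioned spectrum is known. The best worst-case rate of Krylov-type methods is shown to be that of polynomials on the union of the discs $|\zeta-t|\le\eps|t|$, $t\in\Sigma$. For condition number $\kappa$ and fixed $\theta=\arcsin\eps$, the optimal number of steps is, up to a logarithmic factor, $\kappa^{\pi/(2\pi-2\theta)}$ for definite systems and $\kappa^{\pi/(\pi-2\theta)}$ for indefinite ones. In these classes, $\eps=O(1/\log\kappa)$ is necessary and sufficient to retain the order of the convergence rate of exact solves.
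\end{abstract}

{\bf AMS subject classifications}: 65F08, 65F10, 65N22, 65N30

\section{Introduction}
This work concerns inner-outer iterations for the saddle-point system
\begin{equation}\label{eq:K}
\K x\equiv\begin{pmatrix}A-k^2M&B^T\\ B&0\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=b ,
\end{equation}
with $u\in\mathbb R^N$ and $p\in\mathbb R^m$. It is obtained from the time-harmonic Maxwell equations
\[
\nabla\times\nabla\times u-k^2u+\nabla p=J,\qquad \nabla\cdot u=0\qquad\text{in }\Omega,
\]
where $p$ and the tangential part of $u$ vanish on $\partial\Omega$, and $k>0$. Throughout, $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz polyhedron with connected boundary. We use N\'ed\'elec and nodal elements of a fixed order on a shape-regular family of tetrahedral meshes of size $h$, and assume that $\K$ is nonsingular.

Let $L$ be the discrete Laplacian. The block diagonal preconditioner
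\begin{equation}\label{eq:H}
\HH=\begin{pmatrix}A+\tau M&0\\ 0&\eta^{-1}L\end{pmatrix},\qquad \tau=\eta-k^2>0,
\end{equation}
goes back to Greif and Sch\"otzau \cite{GS}. Following Estrin and Greif \cite{EG}, Xiang, Zhang and Zou \cite{XZZ} compared it with an indefinite preconditioner that needs the same two kinds of inner solves. Their analysis takes these solves to be exact. In their experiments with inner tolerance $10^{-2}$, the iteration counts rose considerably, some runs did not converge within 200 steps, and CG with \eqref{eq:H} always broke down. This raises the question of how the inner tolerance must depend on $k$, and how many outer steps are then required.

We pose the question for any nonsingular symmetric $\K$ and symmetric positive definite $\HH$. An \emph{inner solver of tolerance} $\eps<1$ returns, for each input $v$, a vector $z$ with
\begin{equation}\label{eq:inner}
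\|z-\HH^{-1}v\|_{\HH}\le\eps\,\|\HH^{-1}v\|_{\HH}.
\end{equation}
It may be nonlinear and may depend on all earlier steps. For \eqref{eq:H}, one may run PCG on the two blocks with Hiptmair--Xu \cite{HX} and multigrid preconditioners. By an \emph{outer method}, or Krylov-type method, we mean any rule that submits
\begin{equation}\label{eq:outer}
v_j\in\spn\{b,\K z_0,\dots,\K z_{j-1}\},\qquad j=0,\dots,n-1,
\end{equation}
receives the answers $z_j$, and returns some $x\in\spn\{z_0,\dots,z_{n-1}\}$. This covers the inexact and flexible versions of CG, MINRES, GMRES and the Chebyshev iteration with zero initial guess. Refining an answer by products with $\HH$ is regarded as lowering $\eps$. We measure the outcome by
\[
\res(x)=\|b-\K x\|_{\HH^{-1}}/\|b\|_{\HH^{-1}} .
\]

Inner-outer iterations have a long history \cite{GO,AV,Saad,GY,Notay,SS}. To our knowledge, the available a priori bounds under \eqref{eq:inner} are either of steepest descent type, or need a tolerance that decreases like a power of the condition number or of the number of steps. Knyazev and Lashuk \cite{KL} proved that flexible CG can be as slow as steepest descent when the variable preconditioners are only known to be spectrally equivalent to the matrix. For \eqref{eq:K}, descent bounds do not apply, and the condition number of $\HH^{-1}\K$ is unbounded as $k$ grows. For fixed preconditioners, much more is known. We mention the bounds with outlying eigenvalues in \cite{AL}, the potential theory of Beckermann and Kuijlaars \cite{BK}, the frequency-explicit GMRES analysis in \cite{MGSS}, and the mesh-independent Maxwell bounds in \cite{NCL}.

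We shall prove three main results.

First, the tolerance needed by fully orthogonalized flexible CG depends neither on the number of outlying eigenvalues nor on their distance from zero (Theorem~\ref{th:outliers}).

Second, for \eqref{eq:K}--\eqref{eq:H} with $\eta/k^2$ fixed, a small tolerance independent of $k$ gives exponential convergence just beyond
\begin{equation}\label{eq:nstar}
n_*=\frac{|\Omega|\,k^2\sqrt\eta}{4\pi}
\end{equation}
steps, for most large $k$ and on fine meshes (Theorem~\ref{th:upper}). Below $n_*$ steps, no outer method can guarantee a residual exponentially small in $k^3$ (Theorem~\ref{th:lower}). No genericity assumption on $\Omega$ is needed. For $\eta=2k^2$ we also give a bound valid on every mesh with the explicit tolerance $1/20$ (Theorem~\ref{th:explicit}).

Third, when only spectral bounds are known, we determine the best possible worst-case rate (Theorem~\ref{th:minimax} and Corollary~\ref{co:exp}). Here a fixed tolerance changes the exponent of the condition number $\kappa$, and the critical tolerance is of order $1/\log\kappa$. The upper bound comes from a new iteration without inner products, which applies to nonsymmetric problems as well (Theorem~\ref{th:method}).

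All results assume exact arithmetic in the outer iteration, and both of our methods use long recurrences. The upper bounds do not cover the three-term implementations tested in \cite{XZZ}.

The paper is organized as follows. In Section~\ref{sec:2} we derive a determinant formula for the residual and use it to treat outlying eigenvalues. Section~\ref{sec:3} contains the iteration counts for the Maxwell system, and Section~\ref{sec:4} the optimal iterations for more general systems. An estimate of a Green function is proved in the Appendix. For the standard facts from potential theory we refer to \cite{Ransford}.

\section{Computing the residual of the flexible CG method}\label{sec:2}
We begin with the spectral properties of \eqref{eq:K}. Let $\lambda_1\le\lambda_2\le\cdots$ be the positive eigenvalues of $Au=\lambda Mu$, and $\bar\lambda_1\le\bar\lambda_2\le\cdots$ the positive Maxwell eigenvalues of $\Omega$, both repeated according to multiplicity.

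\begin{prop}\label{pr:1}
\begin{enumerate}[(i)]
\item The eigenvalues of $\HH^{-1}\K$ are $1$ and $-\eta/\tau$, each of multiplicity $m$, and
\[
t_j=\frac{\lambda_j-k^2}{\lambda_j+\tau},\qquad 1\le j\le N-m .
\]
The eigenvectors for the $t_j$ have the form $(u,0)$; see \cite{GS,XZZ}.
\item $\#\{j:\bar\lambda_j\le\lambda\}\sim|\Omega|\lambda^{3/2}/(3\pi^2)$ as $\lambda\to\infty$ \cite{BS}, and $\lambda_j\to\bar\lambda_j$ for each $j$ as $h\to0$ \cite{Boffi}.
\item There is a constant $c_0>0$, independent of $h$, such that $\lambda_j\ge c_0j^{2/3}$ for all $j$.
\end{enumerate}
\end{prop}

{\bf Proof.}
Let $C$ be the discrete gradient, so that $AC=0$, $MC=B^T$ and $BC=L$. On vectors $(C\varphi,p)$, the matrix $\HH^{-1}\K$ acts by $(\varphi,p)\mapsto((p-k^2\varphi)/\tau,\eta\varphi)$, with eigenvalues $1$ and $-\eta/\tau$. The space $\ker(B)\times\{0\}$ gives the $t_j$. This proves (i).

For (iii), let $\pi_h$ be the uniformly $L^2$-bounded commuting projections of \cite{CW}. For a discretely divergence-free field $u_h$, let $u=u_h-\nabla\varphi$, $\varphi\in H_0^1(\Omega)$, be its divergence-free part. The two fields have the same curl, and $\pi_hu-u_h$ is a discrete gradient. Hence $\|u_h\|_{L^2}\le\|\pi_hu\|_{L^2}\le\|\pi_h\|\|u\|_{L^2}$. The min-max principle gives $\bar\lambda_j\le\|\pi_h\|^2\lambda_j$, and (ii) completes the proof. \hfill$\Box$

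\medskip
In the rest of this section, $\K$ and $\HH$ are general. Put
\[
Z_j=\spn\{z_0,\dots,z_{j-1}\},\qquad Y_j=\spn\{b\}+\K Z_j .
\]
The \emph{flexible CG method} (FCG) stops with the exact solution if $b\in\K Z_j$. Otherwise it submits a vector
\begin{equation}\label{eq:fcg}
v_j=\vartheta_jb-\K\tilde x_j\ne0,\qquad \tilde x_j\in Z_j,\qquad z_i^Tv_j=0\quad(i<j).
\end{equation}
If $\vartheta_j\ne0$, the $j$th iterate is $x_j=\tilde x_j/\vartheta_j$; otherwise step $j$ has no iterate. When the Galerkin matrices are nonsingular, we can take $\vartheta_j=1$. Then $v_j$ is the Galerkin residual, and we recover the untruncated method of \cite{Notay}. The form \eqref{eq:fcg} simply steps over singular Galerkin matrices. We write
\[
\res_n=\min_{j\le n}\res(x_j),\qquad \varrho_n=\min_{x\in Z_n}\res(x).
\]
The residuals are easy to monitor, since $v_j^Tz_j$ equals $\|v_j\|_{\HH^{-1}}^2$ up to a factor $1\pm\eps$.

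In the proofs we multiply $b$ and $v_j$ by $\HH^{-1/2}$, and $x$ and $z_j$ by $\HH^{1/2}$. Then $\K$ becomes the symmetric matrix $T=\HH^{-1/2}\K\HH^{-1/2}$, all norms are Euclidean, and \eqref{eq:inner} reads $\|z-v\|\le\eps\|v\|$. We normalize $\|b\|=1$.

Since $v_j\perp Z_j$, the component of $z_j$ orthogonal to $Z_j$ still lies within $\eps\|v_j\|$ of $v_j$. It is therefore nonzero, and its angle with $v_j$ is at most $\arcsin\eps$. In particular, $\dim Y_j=j+1$ until the method stops, so \eqref{eq:fcg} always has a solution. Let $q_j$ be this component, normalized, and let $e_j$ be the component of $q_j$ orthogonal to $v_j$. With $Q=[q_0,\dots,q_{n-1}]$ and $E=[e_0,\dots,e_{n-1}]$ we have
\begin{equation}\label{eq:QE}
Q^TQ=I,\qquad \|e_j\|\le\eps,\qquad q_j-e_j\in Y_j .
\end{equation}
The errors may all point in the same direction, so $\|E\|$ can be of order $\eps\sqrt n$. We shall avoid this loss by working with determinants, as in the superlinear estimates of Winther \cite{Winther} and Moret \cite{Moret}.

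\begin{lem}\label{le:det}
Suppose $b\notin TZ_n$, and put $W_a=(T-aI)Q+aE$. For all real $a$ and $c$,
\begin{equation}\label{eq:det}
\varrho_n^2=\frac{\det\big(W_a^T(I-bb^T)W_c\big)}{\det(Q^TT^2Q)} .
\end{equation}
Moreover,
\begin{align}
\res_n&\le(n+1)(1-\eps^2)^{-n/2}\varrho_n,\label{eq:gal}\\
\|(I-QQ^T)TQ\|_F&\le\|T\|\sqrt{1+n\eps^2}.\label{eq:inv}
\end{align}
\end{lem}

{\bf Proof.}
The $j$th column of $W_a$ is $Tq_j-a(q_j-e_j)$, and $q_j-e_j$ is a combination of $b,Tq_0,\dots,Tq_{j-1}$. So $[b,W_a]$ is the product of $[b,TQ]$ and a unit upper triangular matrix. It follows that $\det([b,W_a]^T[b,W_c])$ equals the Gram determinant of $[b,TQ]$, which is $\varrho_n^2\det(Q^TT^2Q)$. Taking the Schur complement of $b^Tb=1$ gives \eqref{eq:det}.

Next, scale $v_0,\dots,v_n$ to unit length. Their inner products with the orthonormal system $q_0,\dots,q_{n-1},v_n$ form a triangular matrix with determinant at least $d=(1-\eps^2)^{n/2}$. Thus they form a basis of $Y_n$ of volume at least $d$, and each of them has distance at least $d$ from the span of the others. If the minimal residual is written as $\sum_jc_jv_j$, then $|c_j|\le\varrho_n/d$. Comparing the coefficients of $b$ gives $\sum_jc_j\vartheta_j=1$. Hence $|\vartheta_j|\ge d/((n+1)\varrho_n)$ for some $j$. As $\res(x_j)=1/|\vartheta_j|$, we obtain \eqref{eq:gal}.

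Finally, let $P_Y$ be the orthogonal projection onto $Y_n$. By \eqref{eq:QE},
\[
\|(I-QQ^T)P_Y\|_F^2=n+1-\sum_{j<n}\|P_Yq_j\|^2\le1+n\eps^2 .
\]
Since $TQ=P_YTQ$, this proves \eqref{eq:inv}. \hfill$\Box$

\medskip
For $\eps=0$, a sharper form of \eqref{eq:gal} is due to Chen and Meurant \cite{CM}. The useful feature of \eqref{eq:det} is that its value does not depend on $a$ and $c$. We may therefore average over these parameters.

\begin{thm}\label{th:outliers}
Let $S\subset[-\Lambda,\Lambda]\setminus\{0\}$ be a finite union of nondegenerate closed intervals. Let $g$ be the Green function of $\overline{\mathbb C}\setminus S$ with pole at $0$, extended by zero on $S$. For each $\delta>0$ there are $\eps_0>0$ and $n_0$, depending only on $S$, $\Lambda$ and $\delta$, with the following property. If the spectrum of $\HH^{-1}\K$ lies in $[-\Lambda,\Lambda]$, then for every $b$ and every inner solver of tolerance $\eps\le\eps_0$, FCG satisfies
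\[
\res_n\le\exp\Big(\sum_tg(t)-n\big(g(\infty)-\delta\big)\Big),\qquad n\ge n_0 .
\]
The sum runs over the eigenvalues of $\HH^{-1}\K$ outside $S$, with multiplicity.
\end{thm}

{\bf Proof.}
We may assume $b\notin TZ_n$, since otherwise $\res_n=0$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $Q^TTQ$, with eigenvalues $\gamma_i$, and put $F=(I-QQ^T)TQ$. Let $\mu_i$ be the spectral measure of $T$ for the unit vector $Qu_i$. Since $(T-\gamma_iI)Qu_i=Fu_i$, we have for $a\in S$
\[
\int|t-\gamma_i|\,d\mu_i(t)\le\|Fu_i\|,\qquad
\|W_au_i\|\le|\gamma_i-a|+\|Fu_i\|+\Lambda\|Eu_i\| .
\]
For any $s>0$ and real $t$, the second inequality implies
\[
\log\|W_au_i\|\le\log(|t-a|+s)+s^{-1}\big(|t-\gamma_i|+\|Fu_i\|+\Lambda\|Eu_i\|\big).
\]
We integrate with respect to $\mu_i$ and sum over $i$. The Cauchy--Schwarz inequality, \eqref{eq:QE} and \eqref{eq:inv} give
\[
\sum_i\log\|W_au_i\|\le\tr\big(Q^T\log(|T-aI|+sI)\,Q\big)+\frac{3\Lambda n}{s}\sqrt{\eps^2+1/n}.
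\]
By Hadamard's inequality, the numerator of \eqref{eq:det} with $c=a$ is at most $\prod_i\|W_au_i\|^2$. Jensen's inequality, applied to each eigenvector of $Q^TT^2Q$, gives $\log\det(Q^TT^2Q)\ge2\tr(Q^T\log|T|\,Q)$. Thus, for any probability measure $\omega$ on $S$,
\begin{equation}\label{eq:psi}
\log\varrho_n\le\tr\big(Q^T\psi_s(T)Q\big)+\frac{3\Lambda n}{s}\sqrt{\eps^2+1/n},\qquad
\psi_s(t)=\int\log\frac{|t-a|+s}{|t|}\,d\omega(a).
\end{equation}

We take for $\omega$ the image under $a\mapsto1/a$ of the equilibrium measure of $\{1/a:a\in S\}$. Its potential is continuous, and
\[
\int\log|t-a|\,d\omega(a)-\log|t|=g(t)-g(\infty).
\]
By Dini's theorem there is $s>0$ such that $\psi_s\le g-g(\infty)+\delta/2$ on $[-\Lambda,\Lambda]\setminus\{0\}$. Since $g\ge0$, we have $\tr(Q^Tg(T)Q)\le\sum_tg(t)$. Now choose $\eps_0$ and $n_0$ so that
\[
\frac{3\Lambda}{s}\sqrt{\eps_0^2+1/n}+\frac{\log(n+1)}n-\frac12\log(1-\eps_0^2)\le\frac\delta2\qquad(n\ge n_0).
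\]
The result follows from \eqref{eq:gal} and \eqref{eq:psi}. \hfill$\Box$

\medskip
The number $e^{-g(\infty)}$ is the optimal asymptotic convergence factor on $S$ with exact solves. The outlying eigenvalues, of either sign, only cause a delay. They do not enter $\eps_0$.

\section{Iteration counts for the Maxwell system}\label{sec:3}
We now return to the matrices \eqref{eq:K} and \eqref{eq:H}.

\subsection{General wave numbers}
The two eigenvalues of multiplicity $m$ suggest a direct choice of $a$ and $c$ in \eqref{eq:det}. It leads to explicit constants.

\begin{thm}\label{th:explicit}
Let $\eta=2k^2$ and $\eps\le1/20$. On every mesh for which $\K$ is nonsingular, and for every $b$ and every inner solver of tolerance $\eps$, FCG satisfies
\[
\res_n\le(n+1)\,e^{\Delta}\Big(\frac56\Big)^n,\qquad
\Delta=\sum_{\lambda_j<4k^2}\log\frac{\lambda_j+k^2}{|\lambda_j-k^2|},
\]
for all $n\ge\max\{100,(240/c_0)^{3/2}k^3\}$.
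\end{thm}

{\bf Proof.}
Again assume $b\notin TZ_n$. The spectrum of $T$ consists of $1$, $-2$ and the numbers $t_j\in(-1,1)$. Since $1-t_j\le2k^2/\lambda_j$, Proposition~\ref{pr:1}\,(iii) gives
\[
s_n:=\frac1n\sum_{j\le\min(n,N-m)}(1-t_j)\le\frac{6k^2}{c_0n^{2/3}}\le\frac1{40}.
\]
Take $a=1$ and $c=-2$, and write $\Pi=I-bb^T$. The matrix in the numerator of \eqref{eq:det} is
\[
X=Q^T(T-I)\Pi(T+2I)Q-2Q^T(T-I)\Pi E+E^T\Pi(T+2I)Q-2E^T\Pi E .
\]
The matrix $(I-T)(T+2I)$ is positive semidefinite, and its nonzero eigenvalues are at most $3(1-t_j)$. Also, $\|T-I\|$ and $\|T+2I\|$ are at most $3$. So the first term of $X$ has nuclear norm at most $3ns_n+9$. Since $\|Q\|_F=\sqrt n$ and $\|E\|_F\le\eps\sqrt n$, the other three have nuclear norms at most $6n\eps$, $3n\eps$ and $2n\eps^2$. The arithmetic-geometric mean inequality for the singular values yields
\[
|\det X|\le(3s_n+9/n+9\eps+2\eps^2)^n\le0.62^n .
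\]
By interlacing, $\det(Q^TT^2Q)$ is at least the product of the $n$ smallest eigenvalues of $T^2$. For $\lambda_j\ge4k^2$ we have $t_j\ge3/5$, hence $\log(1/t_j)\le2(1-t_j)$. Therefore $\det(Q^TT^2Q)\ge e^{-2\Delta-4ns_n}$. We conclude from \eqref{eq:det}, \eqref{eq:gal} and $0.62\,e^{0.1}/(1-1/400)<(5/6)^2$. \hfill$\Box$

\medskip
For each $j$, the logarithm in $\Delta$ has integral $\pi\sqrt{\lambda_j}$ over $0<k<\infty$. On any fixed mesh, the mean of $\Delta$ over $k\in[R,2R]$ is therefore at most $4\pi(16R^2/c_0)^{3/2}$. So, for a prescribed accuracy, FCG needs $O(1+R^3)$ steps on average over this range, uniformly in $h$.

\subsection{Large wave numbers}
We fix $\sigma>0$ and take $\tau=\sigma k^2$, so that $\eta=(1+\sigma)k^2$. Put
\[
\Lambda=1+\frac1\sigma,\qquad t(y)=\frac{y-1}{y+\sigma},\qquad
w=\frac{|\Omega|}{2\pi^2},\qquad \nu_*=\frac{|\Omega|\sqrt{1+\sigma}}{4\pi}.
\]
Then $\|T\|\le\Lambda$, $t_j=t(\lambda_j/k^2)$, and the number in \eqref{eq:nstar} is $n_*=\nu_*k^3$. By Proposition~\ref{pr:1}\,(ii), the counting measure of the points $\bar\lambda_j/k^2$, divided by $k^3$, converges to $w\sqrt y\,dy$ on bounded intervals. We say that $\mathcal G\subset(0,\infty)$ has density one if $|\mathcal G\cap(0,R)|/R\to1$ as $R\to\infty$.

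\begin{thm}\label{th:upper}
For each $\delta>0$ there are $\eps_0>0$ and $\delta'>0$, depending only on $\sigma$ and $\delta$, with the following property. For each $\Omega$ there is a set $\mathcal G$ of density one such that, for $k\in\mathcal G$ and all sufficiently small $h$ (depending on $k$), FCG satisfies
\[
\res_n\le e^{-\delta'n}\qquad\text{for all }n\ge(1+\delta)n_*,
\]
for every $b$ and every inner solver of tolerance $\eps\le\eps_0$.
\end{thm}

{\bf Proof.}
For $0<c<1$, let $\beta=1+c^2$ and $S_0=[t(\beta),1]$. Let $g_0$ be the Green function of $\overline{\mathbb C}\setminus S_0$ with pole at $0$. The map $t(y)\mapsto\sqrt{\beta-y}$ takes this domain onto the right half-plane. Hence, for real $y$,
\[
g_0(t(y))=G_c(y):=\log\left|\frac{\sqrt{\beta-y}+c}{\sqrt{\beta-y}-c}\right|\quad(y<\beta),\qquad G_c(y):=0\quad(y\ge\beta),
\]
and $g_0(\infty)=G_c(-\sigma)$. Put $I_c=w\int_0^\beta G_c(y)\sqrt y\,dy$. The substitution $y=\beta-u^2$ gives
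\[
\frac{I_c}{2c}=w\int_0^{\sqrt\beta}\frac uc\log\left|\frac{u+c}{u-c}\right|\sqrt{\beta-u^2}\,du
\ \longrightarrow\ 2w\int_0^1\sqrt{1-u^2}\,du=\frac{|\Omega|}{4\pi}
\]
as $c\to0$. Indeed, the integrand is uniformly bounded for $u\ge2c$, and the remaining part contributes $O(c)$. Also $G_c(-\sigma)/(2c)\to(1+\sigma)^{-1/2}$. We can therefore fix $c$ with $I_c<(1+\delta)\nu_*g_0(\infty)$.

Let $S=S_0\cup[-\Lambda,-\Lambda+r]$ with $0<r<1$, and let $g$ be its Green function as in Theorem~\ref{th:outliers}. Then $g\le g_0$, and $g$ vanishes at $1$ and $-\Lambda$. Since a point is polar, $g(\infty)\to g_0(\infty)$ as $r\to0$. Fix $r$ and $\delta'>0$ such that
\[
(1+\delta')I_c\le(1+\delta)\nu_*\big(g(\infty)-2\delta'\big).
\]
These choices do not depend on $\Omega$, because $I_c/\nu_*$ does not. We apply Theorem~\ref{th:outliers} with $\delta'$ in place of $\delta$. It gives the asserted bound whenever $n_*\ge n_0$ and
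\begin{equation}\label{eq:good}
k^{-3}\sum_jG_c(\lambda_j/k^2)<(1+\delta')I_c .
\end{equation}

Let $\mathcal G$ be the set of $k$ for which $n_*\ge n_0$ and \eqref{eq:good} holds with $\bar\lambda_j$ in place of $\lambda_j$. For $k\in\mathcal G$, no $\bar\lambda_j$ equals $k^2$. The function $G_c$ is continuous on $[0,\infty)\setminus\{1\}$ and vanishes beyond $\beta$. So \eqref{eq:good} holds for all small $h$, by Proposition~\ref{pr:1}\,(ii).

It remains to check the density. Write $G_c=\min(G_c,\ell)+f_\ell$ on $[0,\infty)$, with $\ell$ so large that $f_\ell$ is supported in $[1/2,2]$. As $k\to\infty$, the contribution of the first term to $k^{-3}\sum_jG_c(\bar\lambda_j/k^2)$ converges to a limit not exceeding $I_c$. For the second term, the substitution $y=\bar\lambda_j/k^2$ gives
\[
\frac1R\int_R^{2R}k^{-3}\sum_jf_\ell(\bar\lambda_j/k^2)\,dk
\le\frac{2\,\#\{j:\bar\lambda_j\le8R^2\}}{R^3}\int f_\ell\,dy\le c_1\int f_\ell\,dy ,
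\]
where $c_1$ depends only on $\Omega$. By Markov's inequality,
\[
\limsup_{R\to\infty}\frac{|[R,2R]\setminus\mathcal G|}{R}\le\frac{2c_1}{\delta'I_c}\int f_\ell\,dy .
\]
The right-hand side tends to zero as $\ell\to\infty$, so $\mathcal G$ has density one. \hfill$\Box$

\medskip
Next we show that the constant in $n_*$ cannot be lowered. We use a simple consequence of \eqref{eq:outer}. If the inner solver is a fixed linear map $z=Dv$ in the transformed variables, then any outer method with at most $n$ inner solves has residual
\begin{equation}\label{eq:poly}
b-Tx=\phi(TD)b,\qquad \deg\phi\le n,\quad\phi(0)=1,
\end{equation}
for some real polynomial $\phi$. A small inner error can separate multiple eigenvalues, and this is why no spacing assumption will be needed. The measure in the proof is a constrained equilibrium measure \cite{BK}, represented as in the work of Buyarov and Rakhmanov \cite{BR}.

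\begin{thm}\label{th:lower}
Let $\Omega$ and $\sigma$ be fixed, and let $\eps,\delta\in(0,1)$ and $\gamma>0$. For all sufficiently large $k$ and all sufficiently small $h$ (depending on $k$), there are a vector $b$ and an inner solver of tolerance $\eps$ such that every outer method with at most $(1-\delta)n_*$ inner solves has
\[
\res(x)\ge e^{-\gamma k^3}.
\]
The inner solver is a fixed block diagonal, symmetric positive definite matrix.
\end{thm}

{\bf Proof.}
For $0\le\beta\le1$, let $\omega_\beta$ be the arcsine measure of $[t(\beta),1]$. Define a probability measure on $[-1/\sigma,1]$ by
\[
\mu=(1+\sigma)^{-1/2}\int_0^1\omega_\beta\;d\big(\beta\sqrt{\beta+\sigma}\big).
\]
Its density $f$ is positive in the interior of this interval, and it belongs to $L^{3/2}$ because the arcsine densities are bounded in that space. Write $U_f(t)=\int\log|t-a|f(a)\,da$. The corresponding potential of $\omega_\beta$ takes its minimum on all of $[t(\beta),1]$, which contains $0$. Hence
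\begin{equation}\label{eq:min}
U_f(t)\ge U_f(0)\qquad(t\in\mathbb R).
\end{equation}
In the variable $y$, the density of $\omega_\beta$ is $\sqrt{\beta+\sigma}/(\pi(y+\sigma)\sqrt{y-\beta})$ for $y>\beta$. So the density of $\nu_*\mu$ in this variable is
\begin{equation}\label{eq:dom}
\frac{|\Omega|}{4\pi^2(y+\sigma)}\int_0^{\min(y,1)}\frac{\frac32\beta+\sigma}{\sqrt{y-\beta}}\,d\beta\le w\sqrt y ,
\end{equation}
because the integral up to $y$ equals $2\sqrt y\,(y+\sigma)$.

Take a small $r>0$ with $\mu((-r,r))<\delta$. Partition $[-1/\sigma,1]\setminus(-r,r)$ into finitely many intervals $I_l$, so short that the ratio of any two points of one interval lies in $[1-\eps,1+\eps]$. Let $\tilde f$ be the probability density that vanishes on $(-r,r)$, is constant on each $I_l$, and gives it the mass
\[
m_l=\frac{\mu(I_l)}{1-\mu((-r,r))}.
\]
As $r\to0$ and the partition is refined, $\tilde f\to f$ in $L^{3/2}$. By H\"older's inequality, we can fix $r$ and the partition so that $|U_{\tilde f}-U_f|\le\gamma/(4\nu_*)$ on $[-1/\sigma,1]$.

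Let $n=\lfloor(1-\delta)n_*\rfloor$, and choose integers $n_l=nm_l+O(1)$ with sum $n+1$. Divide each $I_l$ into $n_l$ equal parts, and let $a_0,\dots,a_n$ be the midpoints of all these parts. We have $(1-\delta)m_l<\mu(I_l)$. So \eqref{eq:dom} and Proposition~\ref{pr:1}\,(ii) show that, for large $k$ and then small $h$, the interior of $I_l$ contains at least $n_l$ of the eigenvalues $t_j$.

We can thus assign orthonormal eigenvectors $u_0,\dots,u_n$ of $T$ to the points, so that the eigenvalue $t_{j(i)}$ of $u_i$ lies in the same $I_l$ as $a_i$. Let $Du_i=(a_i/t_{j(i)})u_i$, and let $D$ be the identity on the orthogonal complement. Then $D$ is symmetric and $\|D-I\|\le\eps$. By Proposition~\ref{pr:1}\,(i), it changes only the first block.

The points $a_i$ are separated by a fixed multiple of $1/n$. Hence the points within a small distance $s$ of $a_i$ contribute $O(s\log(1/s))$ to $n^{-1}\sum_{j\ne i}\log|a_i-a_j|$. The other points form a Riemann sum. Uniformly in $i$, as $k\to\infty$,
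\[
\frac1n\sum_{j\ne i}\log|a_i-a_j|=U_{\tilde f}(a_i)+o(1),\qquad
\frac1n\sum_{j\ne i}\log|a_j|=U_{\tilde f}(0)+o(1).
\]
By \eqref{eq:min}, the Lagrange basis polynomials $\ell_i$ of these points satisfy
\[
|\ell_i(0)|\le\exp\big((\gamma/2+o(1))k^3\big).
\]
Take $b=(n+1)^{-1/2}\sum_iu_i$. For $\phi$ in \eqref{eq:poly} we have $1=\sum_i\phi(a_i)\ell_i(0)$. Therefore
\[
\|\phi(TD)b\|\ge(n+1)^{-3/2}\Big(\max_i|\ell_i(0)|\Big)^{-1}\ge e^{-\gamma k^3}
\]
for large $k$. \hfill$\Box$

\medskip
Theorems~\ref{th:upper} and \ref{th:lower} locate the point at which the residual becomes exponentially small in $k^3$. A fixed accuracy can be reached earlier in special cavities, as we shall see at the end of the next section.

\section{Optimal outer iterations for more general systems}\label{sec:4}
The previous section used the number of eigenvalues in each interval. We now ask what can be guaranteed from spectral bounds alone. For a compact set $X\subset\mathbb C$, symmetric about the real axis, put
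\[
\EE_n(X)=\min\big\{\max_X|\phi|:\ \deg\phi\le n,\ \phi(0)=1\big\}.
\]
The minimum is attained by a real polynomial.

Our first result needs no symmetry of the matrices. Let $\K$ and $\mathcal P$ be any real nonsingular matrices, let $T=\mathcal P^{-1}\K$, and let $\|\cdot\|$ be any inner product norm. We replace \eqref{eq:inner} by
\begin{equation}\label{eq:innerP}
\|z-\mathcal P^{-1}v\|\le\eps\|\mathcal P^{-1}v\| .
\end{equation}
Thus $\mathcal P$ may also be the indefinite or the block triangular preconditioner studied in \cite{XZZ}.

Let $G\subset\mathbb C$ be a bounded open set, symmetric about the real axis, whose boundary $\Gamma$ consists of finitely many piecewise smooth Jordan curves. Orient $\Gamma$ positively, and let $\mu$ be its arc length divided by the total length $|\Gamma|$. Let $\mathcal R$ be the space of rational functions that vanish at infinity and have all their poles in $G$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal R^\perp$. We equip the polynomials with the inner product
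\[
\langle f_1,f_2\rangle=(\Pi f_1,\Pi f_2)_{L^2(\mu)} .
\]
It is definite: if $\Pi f=0$, then $f$ is a limit of elements of $\mathcal R$, so its Cauchy integral vanishes in $G$, and $f=0$. By symmetry, it is real on real polynomials. Let $p_0,p_1,\dots$ be the real orthonormal polynomials, with $\deg p_j=j$, and write $\zeta p_j=\sum_{i\le j+1}h_{ij}p_i$.

The method submits the vectors
\begin{equation}\label{eq:method}
v_0=p_0b,\qquad v_{j+1}=\frac1{h_{j+1,j}}\Big(\K z_j-\sum_{i\le j}h_{ij}v_i\Big).
\end{equation}
It returns $x_n=\sum_{j<n}c_jz_j$, where $\phi=1-\zeta\sum_{j<n}c_jp_j$ is a real polynomial attaining $\EE_n(\Gamma)$. All the coefficients depend only on $G$ and $n$.

\begin{thm}\label{th:method}
Suppose that the spectrum of $T$ lies in $G$ and that $\|T(\zeta I-T)^{-1}\|\le1/\eps'$ on $\Gamma$. For every inner solver satisfying \eqref{eq:innerP} with $\eps<\eps'$, the method \eqref{eq:method} gives
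\[
\|\mathcal P^{-1}(b-\K x_n)\|\le\frac{|\Gamma|}{2\pi(\eps'-\eps)}\;\EE_n(\Gamma)\,\|\K^{-1}b\| .
\]
\end{thm}

{\bf Proof.}
Put $x_*=\K^{-1}b$, $y_j=\mathcal P^{-1}v_j$ and $\chi_j=\Pi p_j$. The functions $\chi_j$ are orthonormal in $L^2(\mu)$. Define the function $\nu$ on $\Gamma$ by $\nu\,d\mu=d\zeta/(2\pi i)$, so that $|\nu|=|\Gamma|/(2\pi)$. For a given run of the method, consider the vector-valued functions
\[
\xi(\zeta)=\sum_{j<n}\overline{\chi_j(\zeta)}\,(z_j-y_j),\qquad
y(\zeta)=T(\zeta I-T)^{-1}\big(\xi(\zeta)+\nu(\zeta)x_*\big).
\]
Then $\int p_j\xi\,d\mu=z_j-y_j$ for $j<n$, and $\int\rho\,\xi\,d\mu=0$ for $\rho\in\mathcal R$.

The entries of $T(\zeta I-T)^{-1}$ belong to $\mathcal R$. Their products with $\rho\in\mathcal R$ belong to $\mathcal R$ and are $O(\zeta^{-2})$ at infinity. The residue theorem therefore gives
\begin{equation}\label{eq:y1}
\int y\,d\mu=Tx_*=\mathcal P^{-1}b,\qquad \int\rho\,y\,d\mu=0\quad(\rho\in\mathcal R).
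\end{equation}
Moreover, $\zeta y=T(y+\xi+\nu x_*)$. Since $\oint_\Gamma f\,d\zeta=0$ for every polynomial $f$, we get
\begin{equation}\label{eq:y2}
\int\zeta f\,y\,d\mu=T\int f\,(y+\xi)\,d\mu .
\end{equation}

We claim that $y_j=\int p_jy\,d\mu$ for $j\le n$. For $j=0$ this follows from \eqref{eq:y1}. If it holds up to some $j<n$, then \eqref{eq:y2} gives $\int\zeta p_jy\,d\mu=Tz_j$, and \eqref{eq:method} gives the claim for $j+1$.

As $p_j-\chi_j$ lies in the closure of $\mathcal R$, \eqref{eq:y1} shows that $y_j=\int\chi_jy\,d\mu$. By \eqref{eq:innerP} and Bessel's inequality,
\[
\|\xi\|_{L^2(\mu)}^2=\sum_{j<n}\|z_j-y_j\|^2\le\eps^2\sum_{j<n}\|y_j\|^2\le\eps^2\|y\|_{L^2(\mu)}^2 .
\]
On the other hand, the resolvent bound gives
\[
\eps'\|y\|_{L^2(\mu)}\le\|\xi\|_{L^2(\mu)}+\frac{|\Gamma|}{2\pi}\|x_*\| .
\]
Hence $\|y\|_{L^2(\mu)}\le|\Gamma|\|x_*\|/(2\pi(\eps'-\eps))$. Finally,
\[
\mathcal P^{-1}(b-\K x_n)=\int y\,d\mu-\sum_{j<n}c_j\int\zeta p_jy\,d\mu=\int\phi\,y\,d\mu ,
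\]
and the result follows. \hfill$\Box$

\medskip
For $\eps=0$ this is a pseudospectral bound of the type introduced by Trefethen \cite{Trefethen}. The step in which the errors are absorbed is a small-gain argument \cite{Zames}; arguments of this kind were applied to relative gradient errors in \cite{LRP}. The basis $p_j$ makes it work for every admissible $G$, connected or not, with no loss in $n$.

We return to symmetric $\K$ and positive definite $\HH$. Let $\Sigma\subset\mathbb R\setminus\{0\}$ be a finite union of compact intervals, and put
\[
\Sigma_\eps=\bigcup_{t\in\Sigma}\{\zeta\in\mathbb C:\ |\zeta-t|\le\eps|t|\}.
\]
Let $R_n(\Sigma,\eps)$ be the infimum, over outer methods with $n$ inner solves, of the worst-case value of $\res(x)$. The worst case is taken over all pairs $(\K,\HH)$ of any size with the spectrum of $\HH^{-1}\K$ in $\Sigma$, all $b\ne0$, and all inner solvers of tolerance $\eps$.

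\begin{thm}\label{th:minimax}
For $0<\eps<\eps'<1$ and all $n$,
\[
\EE_n(\Sigma_\eps)\le R_n(\Sigma,\eps)\le\frac{|\partial\Sigma_{\eps'}|}{2\pi(\eps'-\eps)\min_{t\in\Sigma}|t|}\;\EE_n(\Sigma_{\eps'}).
\]
Consequently $R_n(\Sigma,\eps)^{1/n}\to e^{-g_\eps}$ as $n\to\infty$, where $g_\eps$ is the value at $0$ of the Green function of $\overline{\mathbb C}\setminus\Sigma_\eps$ with pole at infinity.
\end{thm}

{\bf Proof.}
For the upper bound, apply Theorem~\ref{th:method} with $\mathcal P=\HH$, the $\HH$-norm, and $G$ the interior of $\Sigma_{\eps'}$. The matrix $T$ is self-adjoint in this norm, and $|\zeta-t|\ge\eps'|t|$ for $\zeta\in\Gamma$ and $t\in\Sigma$. Also $\|\K^{-1}b\|_\HH\le\|b\|_{\HH^{-1}}/\min_\Sigma|t|$.

For the lower bound, the minimax theorem provides a probability measure $\mu$ on $\Sigma_\eps$ such that
\[
\int|\phi|^2d\mu\ge\EE_n(\Sigma_\eps)^2
\]
for all real $\phi$ with $\deg\phi\le n$ and $\phi(0)=1$. Only finitely many moments are involved, so by Carath\'eodory's theorem we may assume that $\mu$ has finitely many atoms. Write them as $\zeta_i=s_id_i$, with $s_i\in\Sigma$ and $|d_i-1|\le\eps$, and let $m_i$ be their masses.

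To each atom we assign a copy of $\mathbb R^2\cong\mathbb C$. On this copy, let $\HH=I$, $\K=s_iI$ and $b=(\sqrt{m_i},0)^T$, and let the inner solver $D$ be multiplication by $d_i$. On the direct sum we have $\|b\|=1$, $\|D-I\|\le\eps$ and $\|\phi(\K D)b\|^2=\int|\phi|^2d\mu$. The lower bound now follows from \eqref{eq:poly}.

The last assertion follows from $\EE_n(\Sigma_{\eps'})^{1/n}\to e^{-g_{\eps'}}$, which also holds for $\eps'=\eps$, and from $g_{\eps'}\to g_\eps$ as $\eps'\downarrow\eps$. \hfill$\Box$

\medskip
Thus, for the best outer method, arbitrary variable errors give the same asymptotic rate as the worst fixed linear error of the same size. We now evaluate this rate. With $\theta=\arcsin\eps$, consider the two cases
\begin{equation}\label{eq:cases}
\begin{aligned}
\Sigma&=[1/\kappa,1], &\alpha&=\frac{\pi}{2\pi-2\theta};\\
\Sigma&=[-1,-1/\kappa]\cup[1/\kappa,1],\quad &\alpha&=\frac{\pi}{\pi-2\theta}.
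\end{aligned}
\end{equation}

\begin{coro}\label{co:exp}
Let $\kappa\ge4$, $0<\eps\le\eps_1<1$ and $0<\mathrm{tol}<1$. In both cases of \eqref{eq:cases}, the least $n$ with $R_n(\Sigma,\eps)\le\mathrm{tol}$ satisfies
\[
\frac1{22}\,\kappa^\alpha\log\frac1{\mathrm{tol}}\le n\le c(\eps_1)\,\kappa^\alpha\log\frac{\kappa}{\mathrm{tol}} .
\]
\end{coro}

{\bf Proof.}
The Bernstein--Walsh inequality gives $\EE_n(\Sigma_\eps)\ge e^{-ng_\eps}$. The lower bound follows from Theorem~\ref{th:minimax} and Lemma~\ref{le:green}.

For the upper bound, let $c$ denote constants that depend only on $\eps_1$. Put $d=(1-\eps_1)/(3\log\kappa)$, $\eps'=\eps+d$ and $\eps''=\eps+2d$. Replacing $\eps$ by $\eps''$ increases $\alpha$ by at most $c/\log\kappa$. So Lemma~\ref{le:green} gives $g_{\eps''}\ge\kappa^{-\alpha}/c$.

Let $\Phi$ be the locally analytic function for which $\log|\Phi|$ is the Green function of the exterior of $\Sigma_{\eps''}$ with pole at infinity. For even $n$, the power $\Phi^n$ is single-valued; in the second case this holds because each component has equilibrium mass $1/2$. Let $F$ be its polynomial part at infinity. The Cauchy integral of $\Phi^n$ over $\partial\Sigma_{\eps''}$ equals $F$ inside and $F-\Phi^n$ outside. This contour has bounded length, and $|\Phi|=1$ on it. Its distance from $\Sigma_{\eps'}$ is at least $d/\kappa$, and its distance from $0$ is $(1-\eps'')/\kappa$. Thus
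\[
\max_{\Sigma_{\eps'}}|F|\le c\kappa/d,\qquad |F(0)|\ge e^{ng_{\eps''}}-c\kappa .
\]
Once $e^{ng_{\eps''}}\ge2c\kappa$, Theorem~\ref{th:minimax} gives $R_n\le c\kappa^2d^{-2}e^{-ng_{\eps''}}$. This proves the upper bound. \hfill$\Box$

\medskip
Suppose $\mathrm{tol}\le1/\kappa$ and $\kappa\to\infty$. With exact solves, the orders of the iteration counts are $\sqrt\kappa\log(1/\mathrm{tol})$ and $\kappa\log(1/\mathrm{tol})$. By Corollary~\ref{co:exp}, these orders can be guaranteed if and only if $\eps=O(1/\log\kappa)$. The fixed tolerance in Section~\ref{sec:3} is possible because the Maxwell system has only $O(k^3)$ outlying eigenvalues.

Finally, take $\Omega=(0,\pi)^3$ and $\eta=2k^2$, with $k^2$ half an odd integer. The $\bar\lambda_j$ are integers, so $\kappa=O(k^2)$ on fine meshes. For a fixed $\eps<1/2$ we have $\alpha<3/2$. The method \eqref{eq:method} then reaches any fixed accuracy in $O(k^{2\alpha}\log k)=o(k^3)$ steps. Hence the bound $e^{-\gamma k^3}$ in Theorem~\ref{th:lower} cannot be replaced by a positive constant for all cavities.

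\appendix
\section{Appendix}
We prove here the estimate used in Corollary~\ref{co:exp}.

\begin{lem}\label{le:green}
In both cases of \eqref{eq:cases}, for $\kappa\ge4$ and $0<\eps<1$,
\[
\frac29\Big(\frac{1-\eps}{8\kappa}\Big)^\alpha\le g_\eps\le22\,\kappa^{-\alpha}.
\]
\end{lem}

{\bf Proof.}
Let $g(\cdot,\cdot)$ be the Green function of $\overline{\mathbb C}\setminus\Sigma_\eps$. This domain contains the sector $V=\{\theta<\arg\zeta<\theta+\pi/\alpha\}$, the disc $|\zeta|<(1-\eps)/\kappa$, and the set $|\zeta|>2$.

Take $\zeta_1$ and $\zeta_2$ on the bisector of $V$, with $|\zeta_1|=(1-\eps)/(2\kappa)$ and $|\zeta_2|=4$. Put $s=|\zeta_1/\zeta_2|^\alpha$. Comparison with the Green function of $V$ gives
\[
g(\zeta_1,\zeta_2)\ge\log\frac{1+s}{1-s}\ge2s .
\]
Harnack's inequality, applied once in each variable, gives $g(0,\infty)\ge g(\zeta_1,\zeta_2)/9$. This is the lower bound.

For the upper bound, extend $g(\cdot,\infty)$ by zero on $\Sigma_\eps$, and let $m(r)$ be its maximum on $|\zeta|=r$. The extension is subharmonic, so $m$ is nondecreasing and $g_\eps\le m(r)$. Comparison with the Green function for the interval $[1/2,1]$ gives $m(1)\le\log15<3$.

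Put $r_1=\kappa^{-1}\cos\theta$ and $r_2=\cos\theta$. A point with $r_1\le|\zeta|\le r_2$ and $|\arg\zeta|\le\theta$ lies in the disc with centre $t=|\zeta|/\cos\theta$ and radius $\eps t$, hence in $\Sigma_\eps$. In the second case, the same is true of its negative. So, in this annulus, $g(\cdot,\infty)$ vanishes outside $V$ and its mirror image in the real axis.

In the unit half-disc, the harmonic measure of the circular arc at a point $z$ is at most $4|z|/\pi$. Using the power map of $V$ onto a half-plane and the maximum principle, we obtain
\[
m(r)\le\frac4\pi\Big(m(r_1)\Big(\frac{r_1}r\Big)^\alpha+3\Big(\frac r{r_2}\Big)^\alpha\Big),\qquad r_1\le r\le r_2 .
\]
We choose $r=2^{1/\alpha}r_1$, which is admissible because $\alpha\ge1/2$ and $\kappa\ge4$. Then
\[
m(r_1)\le m(r)\le\frac2\pi m(r_1)+\frac{24}\pi\kappa^{-\alpha}.
\]
Hence $g_\eps\le m(r_1)\le24\kappa^{-\alpha}/(\pi-2)\le22\kappa^{-\alpha}$. \hfill$\Box$

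\end{document}
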